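\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hub}{\operatorname{hub}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contrastive Losses and Completeness:\\
The Exact Proxy Dimension for a Discrete Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal causal inference needs proxies that are \emph{complete} for the
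unmeasured confounder. Hong, Gao and Liu learn proxies from two unlabeled
records and show that the spectral contrastive loss preserves completeness
in dimension $K-1$ when the confounder has $K$ states. We ask what other
losses can guarantee. We study population minimizers with unrestricted
heads and an inner-product score, on finite-valued records, for symmetric
InfoNCE and for smooth, strictly convex pairwise losses whose optimal
score is an analytic function $\psi$ of the density ratio, with
$\psi'>0$. For each such loss and each $K$ we find the exact dimension
that guarantees completeness. It is one more than the number of monomials
in $K-2$ variables whose degree occurs in the Taylor series of $\psi$ at
$1$. For $K\ge3$, no loss in the class improves on $K-1$, and only those
with the spectral link, up to scale, attain it. For InfoNCE and the
logistic loss no finite dimension suffices, even for three states. If the
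density ratio lies in $[1/3,2]$ and all canonical correlations are at
least $\sigma$, these two losses need dimension
$\Theta(\log^{K-2}(1/\sigma))$ for fixed $K\ge3$, and
$\Omega(\sigma^{-2})$ once $K$ is at least a fixed power of $1/\sigma$.
In the examples behind our lower bounds, every global minimizer discards
the confounder exactly, and its proxies do not identify the sign of the
treatment effect.
\end{abstract}

\section{Introduction}\label{sec:intro}

Proximal causal inference \citep{miao2018} corrects for a latent variable
$L$ with two measurements of it. Each must be complete: no nonzero
function of $L$ may have conditional mean zero given the measurement.
When the measurements are long records, they have to be compressed first,
and compression can destroy completeness.

\citet{hong2026} compress by contrastive learning, without the treatment
or the outcome. If $L$ has $K$ states and both records are complete,
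their Proposition~1(c)(ii) shows that the top $K-1$ nonlinear canonical
functions are complete. These functions minimize the spectral contrastive
loss. The reasoning behind the method seems to apply to any contrastive
loss, since all dependence between the records passes through $L$. It is
natural to ask whether another loss needs fewer dimensions, and whether
InfoNCE, the usual choice for two modalities, has a similar guarantee.

The answer depends on the \emph{link} of the loss. Without a limit on the
dimension, a contrastive loss fits $\psi(r)$, where $r$ is the density
ratio between paired and unpaired records and $\psi$ is determined by the
loss. The matrix $r$ has rank $K$, but $\psi(r)$ can have much larger
rank. A loss may then spend all its dimensions on fitting nonlinear terms
in $K-1$ of the states and leave none for the last one. We show that this
is the only way completeness fails in the worst case
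(Table~\ref{tab:main}).

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Loss & Link $\psi(r)$ & Dimension that guarantees completeness\\
\midrule
Centered spectral & $r-1$ & $K-1$\\
Uncentered spectral & $r$ & $K$\\
A cubic link & $(r-1)+(r-1)^3$ & $K-1+\binom K3$\\
Least squares & $(r-1)/(r+1)$ & none\\
Logistic, symmetric InfoNCE & $\log r$ & none\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:exact} for $K\ge3$ latent states. Every entry is exact.}
\label{tab:main}
\end{table}

We make three contributions. They concern population minimizers with
unrestricted heads and inner-product scores, for the finite models and
the losses defined in Section~\ref{sec:setup}.
\begin{itemize}
\item \textbf{The exact dimension for each loss.} Theorem~\ref{thm:exact}
gives a formula in terms of $K$ and the Taylor series of $\psi$. It shows
that the bound of \citet{hong2026} is optimal in the class. For $K\ge3$
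that bound characterizes their link up to scale, and a finite bound
exists only for polynomial links.
\item \textbf{The cost of a nonpolynomial link.} Suppose that
$1/3\le r\le2$ and that all canonical correlations are at least $\sigma$.
For fixed $K\ge3$, the logarithmic link needs dimension of order exactly
$\log^{K-2}(1/\sigma)$ (Theorem~\ref{thm:few}). When $K$ is at least a
fixed power of $1/\sigma$, every nonpolynomial link needs order at least
$\sigma^{-2}$. This is tight for pairwise losses with a linear positive
term and curvature bounded above and below (Theorem~\ref{thm:many}).
\item \textbf{Failure of identification.} In our examples the minimizers
retain no information about the confounder. Their proxies are compatible
with average effects of at least $1/8$ and of at most $-1/8$, although
the raw records identify the effect (Proposition~\ref{prop:causal}).
\end{itemize}

\section{Related work}\label{sec:related}

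\textbf{Learning proxies.} The closest work is \citet{hong2026}. The
upper bound in the first row of Table~\ref{tab:main} is theirs. They prove
it by showing that the canonical functions are sufficient for $L$. Our
upper bounds use a different argument, which also applies at dimensions
too small to fit the optimal score.

\textbf{Contrastive learning and sufficiency.} The spectral loss is due
to \citet{haochen2021}, and InfoNCE to \citet{oord2018}. We use the
symmetric form of \citet{radford2021}. The unconstrained optima are known
\citep{ma2018,lin2025}. \citet{tosh2021} factor the density ratio through
a latent variable. \citet{oko2025} and \citet{lin2025} bound the loss of
sufficiency by the excess contrastive risk. These bounds do not say what
a minimizer keeps when its dimension forces a positive excess risk.

\textbf{Rank bottlenecks.} \citet{levy2014} read the logistic loss as a
factorization of $\log r$. \citet{yang2018} use the fact that the
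logarithm of a mixture can have high rank. \citet{stuart2026} and
\citet{li2026} study the approximation error of inner-product scores. A
score that fits badly can still come from complete heads, so such results
do not give lower bounds for completeness.

\textbf{Feature suppression.} \citet{chen2021} and \citet{robinson2021}
show that one shared feature can displace another. \citet{xue2023} prove
this for minimum-norm linear encoders under the spectral loss, for
instance when there are more features than dimensions. Our examples use
the same competition. They apply to all global minimizers with
unrestricted heads, and for nonpolynomial links three latent states are
enough at any dimension.

\textbf{Tools.} We use the monomial bound on the rank of an entrywise
polynomial \citep[see][]{alon2009}, rank-one improvement and exchange
steps from low-rank optimization \citep{burer2003,shalev2011}, and the
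tensorization of moment inequalities \citep{bonami1970}. The example for
Theorem~\ref{thm:many} is built from the index function of communication
complexity \citep{kremer1999}.

\section{Problem setup}\label{sec:setup}

\textbf{Models.} A latent variable $L$ takes finitely many values, with
probabilities $p_l>0$. Two finite-valued records $Z$ and $W$ are
independent given $L$. There are no covariates. With
$F_l(z)=P(z\mid l)/P(z)$ and $G_l(w)=P(w\mid l)/P(w)$, the density ratio is
\[
r(z,w)=\frac{P(z,w)}{P(z)P(w)}=\sum_l p_lF_l(z)G_l(w).
\]
A variable $S$ is \emph{complete} if $\E[g(L)\mid S]=0$ implies $g=0$.
Equivalently, the laws $P(S\in\cdot\mid L=l)$ are linearly independent.
This agrees with completeness given the treatment $A$ whenever the
records are independent of $A$ given $L$ and positivity holds.

A \emph{$K$-state model} is such a law in which $L$ takes $K$ values,
$r>0$, and both records are complete. The last condition is equivalent to
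$\rank r=K$. The \emph{canonical correlations} are the $K-1$ nonzero
singular values of $r-1$, viewed as an operator between the $L^2$ spaces
of the two marginals.

\textbf{Losses.} Heads are arbitrary maps $u,v$ from the two record
spaces to $\R^d$. Their score is $s(z,w)=\ip{u(z)}{v(w)}$, so the scores
are the matrices of rank at most $d$. A \emph{pairwise loss} is
\[
J(s)=\E_{\rm pos}\,\ell_+(s(Z,W))+\E_{\rm neg}\,\ell_-(s(Z,W)),
\]
where the expectations are under the joint law and the product of the
marginals. We assume that $\ell_\pm\in C^2(\R)$ are convex with
$\ell_+''+\ell_-''>0$, that $r\ell_++\ell_-$ has a minimizer $\psi(r)$
for every $r>0$, and that the \emph{link} $\psi$ is real-analytic on
$(0,\infty)$ with $\psi'>0$.

The choice $(\ell_+,\ell_-)=(-2s,\ s^2+2s)$ has the same minimizing
scores as the centered spectral loss of \citet{hong2026}. The other
pairwise losses in Table~\ref{tab:main} are $(-2s,\ s^2)$, the loss with
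$\ell_+=-s$ and $\ell_-'=\psi^{-1}$ for the cubic $\psi$, least squares
$\ell_\pm=(s\mp1)^2$, and the logistic loss $\ell_\pm=\log(1+e^{\mp s})$.

\emph{InfoNCE} with a fixed number $B\ge1$ of negatives is
$J=(J_\to+J_\gets)/2$, where
\[
J_\to(s)=\E\Big[\log\sum_{i=0}^Be^{s(Z,W_i)}-s(Z,W_0)\Big].
\]
Here $(Z,W_0)$ has the joint law, $W_1,\dots,W_B$ are independent draws
from the marginal, and $J_\gets$ exchanges the roles of the records. Its
link is $\psi=\log$. From now on, a \emph{loss} is a pairwise loss or
InfoNCE.

\textbf{The requirement.} A loss \emph{preserves completeness at
dimension $d$} in a model if $u(Z)$ and $v(W)$ are complete for every
pair of $d$-dimensional heads that minimizes $J$. Pairwise losses are
coercive, so they always have minimizers. In all our counterexamples
InfoNCE has minimizers too.

\section{Construction: splitting a state}\label{sec:split}

All lower bounds use one construction. A \emph{base} is a model with
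latent variable $V$, records $(z,w)$ and ratio $r_0\in[1/2,3/2]$, in which
one state, labeled $0$, has probability $p_0\ge1/2$.

Fix $0<\eps\le1/3$. Let $U$ be an independent fair sign when $V=0$, and
$U=0$ otherwise. Put $L=(V,U)$. Given $L$, draw signs $\xi$ and $\eta$
with mean $\sqrt\eps\,U$, independently of each other and of $(z,w)$. The
\emph{split model} has records $Z=(z,\xi)$ and $W=(w,\eta)$. Within each
record, the sign is fair and independent of the rest. The ratio is
\begin{equation}\label{eq:split}
r=r_0(z,w)+\eps\,\xi\eta\,\omega(z,w),\qquad
\omega=p_0F_0(z)G_0(w)\in[0,r_0].
\end{equation}
Hence $1/3\le r\le2$. The second term has rank one and is orthogonal to
$r_0$ on both sides. So the split model has one more state than the base,
both its records are complete, and its one new canonical correlation is
$\eps p_0\norm{F_0}_2\norm{G_0}_2\ge\eps/2$.

Heads are \emph{blind} if $u$ does not depend on $\xi$ and $v$ does not
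depend on $\eta$. Blind heads are incomplete, since
$\E[U\mid z,w]=0$. No other identification strategy can make up for this.

\begin{proposition}[Blind proxies do not identify the effect]\label{prop:causal}
Every split model has two extensions by a binary treatment $A$ and binary
potential outcomes with the following properties. In both, $Z$, $W$, $A$
and $(Y(0),Y(1))$ are mutually independent given $L$, and
$1/4\le P(A=1\mid L)\le3/4$. The law of $(z,w,A,Y)$ is the same in both,
and the average effects are $p_0/4$ and $-p_0/4$.
\end{proposition}

Consider any estimator that uses an unlabeled pool of raw records, and an
independent sample of $(A,Y)$ with blind proxies learned from that pool.
Its expected absolute error is at least $1/8$ in one of the two
extensions, for all sample sizes. The raw records satisfy the exclusion
restrictions and are complete, so they identify the effect
\citep{miao2018}.

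Two lemmas show when minimizers are blind. The first is qualitative.

\begin{lemma}[A base can use up all dimensions]\label{lem:soft}
Fix a pairwise loss and a base with $\rank\psi(r_0)\ge d$. For all
sufficiently small $\eps>0$, every $d$-dimensional minimizer in the split
model is blind.
\end{lemma}

The second covers InfoNCE and bounds how small $\eps$ has to be. For a
kernel $h$, write $(h^\top f)(w)=\E_z[f(z)h(z,w)]$. Norms are taken under
the marginal laws.

\begin{lemma}[Quantitative version]\label{lem:hard}
Fix a loss and a base. Let $\Psi=\psi(r_0)$, to which any constant may be
added for InfoNCE, and let $d=\rank\Psi\ge1$. Let $\cF$ be a
$d$-dimensional space of functions of $z$, all of mean zero in the case
of InfoNCE. Suppose that for some $\Gamma\ge1$,
\begin{equation}\label{eq:gamma}
\norm f_\infty\le\Gamma\norm f_2
\quad\text{and}\quad
\norm{\Psi^\top f}_1\ge\norm f_2/\Gamma
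\qquad\text{for all }f\in\cF.
\end{equation}
If $\eps\le c_0/\Gamma$, then $d$-dimensional minimizers exist in the
split model and all are blind. The constant $c_0>0$ depends only on the
loss.
\end{lemma}

InfoNCE and the logistic loss grow only linearly in large scores, so a
minimizer might tolerate a few very large errors. The $L^1$ norm in
\eqref{eq:gamma} ensures that such errors cannot free a dimension.

\section{Theory}\label{sec:theory}

Theorem~\ref{thm:exact} treats all models with at most $K$ states.
Theorems~\ref{thm:few} and~\ref{thm:many} add a lower bound on the
canonical correlations. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The link determines the dimension}

For $m\ge0$, count the multi-indices whose degree occurs in the Taylor
series of the link:
\[
R_\psi(m)=\#\big\{\alpha\in\{0,1,2,\dots\}^m:\ \psi^{(|\alpha|)}(1)\ne0\big\}.
\]
Thus $R_\psi(0)=1\{\psi(1)\ne0\}$. For $m\ge1$, $R_\psi(m)$ is the sum of
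$\binom{m-1+j}{j}$ over all $j\ge0$ with $\psi^{(j)}(1)\ne0$, which may
be infinite.

\begin{theorem}[Exact dimension]\label{thm:exact}
Let $K\ge2$ and $d\ge1$. A loss with link $\psi$ preserves completeness
at dimension $d$ in every model with at most $K$ states if and only if
\[
d\ \ge\ D(K):=1+R_\psi(K-2).
\]
For each $d<D(K)$ there is a split model with at most $K$ states in which
minimizers exist and all are blind.
\end{theorem}

Since $\psi$ is analytic and $\psi'(1)>0$, the formula gives the
following at once.

\begin{corollary}[The spectral link is the unique optimum]\label{cor:unique}
Let $K\ge3$. (a) $D(K)\ge K-1$, with equality if and only if $\psi(r)$ is
a positive multiple of $r-1$. (b) If $\psi$ is a polynomial of degree
$j$, then $D(K)\sim K^j/j!$ as $K\to\infty$. (c) If $\psi$ is not a
polynomial, then $D(K)=\infty$.
\end{corollary}

An exact fit of $\psi(r)$ can require $R_\psi(K-1)$ dimensions, so
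completeness may come earlier than an exact fit. For a binary confounder,
for example, $D(2)\le2$ for every loss. The reason is the next lemma. An
incomplete head can do no better than the optimal score of a ratio of
smaller rank.

\begin{lemma}[What an incomplete head can achieve]\label{lem:compress}
In a model with at most $K$ states, suppose that $u(Z)$ is incomplete,
and let $\tilde r(z,w)=\E[r(Z,w)\mid u(Z)=u(z)]$. Then
\[
\rank\tilde r<\rank r,\qquad \rank(\tilde r-1)\le K-2,\qquad
\rank(r-\tilde r)\le K,
\]
and $J(\ip uv)\ge J(\psi(\tilde r))$ for every $v$.
\end{lemma}

\subsection{With few states, the logarithmic link has a polylogarithmic cost}

In Corollary~\ref{cor:unique}(c), the lost canonical correlation shrinks
as $d$ grows. We now quantify this. Let $\cM(K,\sigma)$ be the class of
models with at most $K$ states, with $1/3\le r\le2$, and with all
canonical correlations at least $\sigma$. Let $D(K,\sigma)$ be the least
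$d_0\ge1$ such that the loss preserves completeness throughout
$\cM(K,\sigma)$ at every dimension $d\ge d_0$.

\begin{theorem}[Sharp order for fixed $K$]\label{thm:few}
Fix $K\ge3$ and a loss with link $\psi=\log$, such as InfoNCE or the
logistic loss. There are $c,C>0$ such that for $0<\sigma\le1/2$,
\[
c\log^{K-2}(1/\sigma)\ \le\ D(K,\sigma)\ \le\ C\log^{K-2}(1/\sigma).
\]
Moreover, if $d\ge C\log^{K-2}(1/\sigma)$, then in every model of
$\cM(K,\sigma)$ all heads whose loss is within $c\sigma^2$ of the
$d$-dimensional infimum are complete.
\end{theorem}

In this regime the logarithm behaves like a polynomial link of degree
proportional to $\log(1/\sigma)$.

\subsection{With many states, every nonpolynomial link has a polynomial cost}

\begin{theorem}[Many states]\label{thm:many}
(a) Fix a loss with a nonpolynomial link, and $\kappa>0$. There is $c>0$
such that
\[
D(K,\sigma)\ge c\,\sigma^{-2}
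\qquad\text{whenever }K\ge3\text{ and }K^{-\kappa}\le\sigma\le1.
\]
(b) Fix a pairwise loss with $\ell_+(s)=-s$ and $0<\mu\le\ell_-''\le M$
on $\R$. There is $C$ such that $D(K,\sigma)\le C\sigma^{-2}$ for all $K$
and all $0<\sigma\le1$.
\end{theorem}

Both parts apply to $\ell_+(s)=-s$ and
$\ell_-(s)=s^2/2+\log(1+e^s)$, so the exponent in (a) cannot be raised
for the class as a whole. At $\sigma=K^{-\kappa}$, InfoNCE needs order at
least $K^{2\kappa}$ dimensions, while $K-1$ suffice for the spectral loss.

\section{Discussion}\label{sec:discussion}

The guarantee of \citet{hong2026} for a discrete confounder cannot be
improved by changing the loss within this class. It also depends on their
choice of loss, because the spectral score is linear in the density ratio
and so inherits its low rank. To keep a guarantee of this kind under
InfoNCE, one can change the score. With nonnegative heads and the score
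$\log\ip uv$, the factorization of $r$ through $L$ gives an exact fit in
dimension $K$ \citep[cf.][]{tosh2021}.

\textbf{Limitations.} The results are worst-case statements about
population optima. They do not describe finite pools, training dynamics
or heads constrained to a sphere. The lower bounds in
Theorems~\ref{thm:few} and~\ref{thm:many} exhibit a failing dimension of
the stated order, whereas Theorem~\ref{thm:exact} decides every
dimension. We do not prove the upper bound of Theorem~\ref{thm:many}(b)
for InfoNCE, and we do not determine $D(K,\sigma)$ between the two
regimes.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Notation and elementary facts}

In this appendix, expectations and norms of kernels are taken with all
records drawn independently from their marginals. The constants $c,C>0$
may change from line to line. Every loss is convex and differentiable in
the score matrix. A pairwise loss is $J(s)=\E[r\ell_+(s)+\ell_-(s)]$.
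Differentiating $r\ell_+'(\psi(r))+\ell_-'(\psi(r))=0$ in $r$ shows that
$\ell_+'(\psi(r))<0$.

For InfoNCE, write $h[i]=h(Z,W_i)$. Given a positive kernel $k$ and a
kernel $\Delta$, let $\pi_i=k[i]/\sum_jk[j]$ and
$\Delta_\pi=\sum_i\pi_i\Delta[i]$. Exchangeability of $W_0,\dots,W_B$
gives $\E\big[k[0](\Delta_\pi-\Delta[0])\big]=0$. Therefore
\begin{equation}\label{eq:nce}
J_\to(\log k+\Delta)-J_\to(\log k)
=\E\big[(r-k)[0]\,(\Delta_\pi-\Delta[0])\big]
+\E\Big[r[0]\log\sum_i\pi_ie^{\Delta[i]-\Delta_\pi}\Big].
\end{equation}
The first term is the derivative in the direction $\Delta$. The second is
nonnegative, and it vanishes only if $\Delta$ depends on $Z$ alone. Take
$k=r$ and argue in the same way for $J_\gets$. With pointwise
minimization for pairwise losses, this recovers a known fact.
\begin{description}
\item[(O)] For any joint law with $r>0$, the minimizer of $J$ over all
matrices is $\psi(r)$. It is unique, up to an additive constant for
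InfoNCE.
\end{description}

In a split model, write $u=\bar u(z)+\xi u'(z)$ and
$v=\bar v(w)+\eta v'(w)$. Then
\begin{equation}\label{eq:parts}
\begin{gathered}
s=\bar s+\xi s_1+\eta s_2+\xi\eta s_{12},\\
\bar s=\ip{\bar u}{\bar v},\qquad s_1=\ip{u'}{\bar v},\qquad
s_2=\ip{\bar u}{v'},\qquad s_{12}=\ip{u'}{v'}.
\end{gathered}
\end{equation}
The heads are blind if and only if $u'=v'=0$.

\subsection{Proposition~\ref{prop:causal}. Blind proxies do not identify the effect}

\begin{proof}
Given $L$, draw $A$, $Y(0)$ and $Y(1)$ independently of each other and of
the records, with
\[
P(A=1\mid L)=\frac12+\frac U4,\qquad
P(Y(a)=1\mid L)=\frac12\pm1\{V=0\}\Big(\frac{2a-1}8-\frac U4\Big),
\]
and let $Y=Y(A)$. The average effect is $\pm p_0/4$. Since
$\E[U\mid A=a,V=0]=(2a-1)/2$, the variables $A$ and $Y$ are independent
fair bits given any value of $V$, under either sign. They are also
independent of $(z,w)$ given $V$. So the law of $(z,w,A,Y)$ does not
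depend on the sign.
\end{proof}

\subsection{Lemma~\ref{lem:soft}. A base can use up all dimensions}

\begin{proof}
Here constants may depend on the base. For $r\in[1/3,2]$, the function
$r\ell_++\ell_-$ is at least the minimum of the two coercive functions
obtained at $r=1/3$ and $r=2$. A minimizing score satisfies
$J(s)\le J(0)$, so its entries lie in an interval that does not depend on
$\eps$. On this interval the curvature of $r\ell_++\ell_-$ is bounded
below.

Expand $J$ at $\bar s$. By \eqref{eq:split} and \eqref{eq:parts}, the
linear term is $\eps\E[\omega\,\ell_+'(\bar s)s_{12}]$. Since $\bar s$
has rank at most $d$, we have $J(s)\le J(\bar s)$, and hence
\begin{equation}\label{eq:soft}
\norm{s_1}_2^2+\norm{s_2}_2^2+\norm{s_{12}}_2^2\le C\eps\norm{s_{12}}_2 .
\end{equation}
In particular $\norm{s-\bar s}_2\le C\eps$.

We claim that the $d$th singular value of $\bar s$ is at least some
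$\lambda>0$, for all minimizers and all small $\eps$. Otherwise, along a
sequence $\eps\to0$, minimizers converge to a matrix $s_0(z,w)$ of rank
less than $d$. By continuity, $s_0$ minimizes the loss of the base among
matrices of rank at most $d$. Changing one entry of $s_0$ keeps the rank
at most $d$, so the gradient at $s_0$ vanishes. Then $s_0=\psi(r_0)$,
which contradicts $\rank\psi(r_0)\ge d$.

Thus $\bar u$ and $\bar v$ each span $\R^d$, and
$s_{12}=s_1\bar s^{+}s_2$ as operators, where $\bar s^{+}$ is the
pseudoinverse. So
$\norm{s_{12}}_2\le\norm{s_1}_2\norm{s_2}_2/\lambda$. If
$C\eps<2\lambda$, then \eqref{eq:soft} forces $s_1=s_2=0$, and therefore
$u'=v'=0$.
\end{proof}

\subsection{Lemma~\ref{lem:hard}. Quantitative version}

\begin{proof}
Here constants depend only on the loss. Let $\hub(x)=x^2/2$ for
$|x|\le1$ and $\hub(x)=|x|-1/2$ otherwise. This function is even and
convex, and $\hub(ax)\le a^2\hub(x)$ for $a\ge1$.

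\emph{Growth of the loss.} Let $\Delta=s-\Psi$. Put $t=0$ for a pairwise
loss and $t=\E\Delta$ for InfoNCE, and let $H=\E\hub(\Delta-t)$. We first
show that
\begin{equation}\label{eq:growth}
J(s)-J(\Psi)\ge cH-C\eps\norm{s_{12}}_1 .
\end{equation}
For a pairwise loss, the linear term at $\Psi$ is
$\eps\E[\omega\,\ell_+'(\Psi)s_{12}]$. The function $r\ell_++\ell_-$ is
convex, and its curvature is bounded below within distance $1$ of
$\psi([1/2,3/2])$. So the remainder is at least $c\hub(\Delta)$ at each
entry, which gives \eqref{eq:growth}.

InfoNCE ignores additive constants, so we can use \eqref{eq:nce} with
$k=r_0$. The weights $\pi_i$ do not depend on the signs, and they are at
least $\pi_*=1/(3B+3)$. Averaging over the signs shows that the first
term is $-\eps\E\big[\omega[0](1-\pi_0)s_{12}[0]\big]$. For the second
term, let $y_i=\Delta[i]-\Delta_\pi$ and $y=\max_iy_i\ge0$. Since
$\sum_i\pi_iy_i=0$, all $|y_i|\le y/\pi_*$, and
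\[
\log\sum_i\pi_ie^{y_i}\ \ge\ \log\big(1+\pi_*(e^y-1-y)\big)
\ \ge\ c\hub(y)\ \ge\ c\hub(\Delta[0]-\Delta[1]).
\]
The middle inequality holds because the ratio of the logarithm to
$\hub(y)$ is positive and continuous on $(0,\infty)$, with positive
limits at both ends. By $r\ge1/3$ and Jensen's inequality in $W_1$, the
second term of \eqref{eq:nce} is at least $c\,\E\hub(\Delta-\E_W\Delta)$.
In the same way $J_\gets$ contributes $c\,\E\hub(\Delta-\E_Z\Delta)$.
Finally,
\[
\Delta-t=(\Delta-\E_W\Delta)+\E_W(\Delta-\E_Z\Delta).
\]
Jensen's inequality and $\hub(x+x')\le2\hub(x)+2\hub(x')$ now give
\eqref{eq:growth}.

\emph{The components are small.} Let $(u,v)$ be $d$-dimensional heads
with $J(s)\le J(\Psi)$. Let $h$ be one of $\bar s-\Psi-t$, $s_1$, $s_2$
and $s_{12}$. Each is a signed average of $\Delta-t$ over $(\xi,\eta)$,
so $\E\hub(h)\le H$. Hence the part of $h$ with $|h|\le1$ has $L^2$ norm
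at most $\sqrt{2H}$, and the rest has $L^1$ norm at most $2H$. For
$f\in\cF$ it follows that
\[
\norm h_1\le\sqrt{2H}+2H,\qquad
\norm{h^\top f}_1\le\big(\sqrt{2H}+2\Gamma H\big)\norm f_2 .
\]
For small $c_0$, the first bound and \eqref{eq:growth} give
$\sqrt H\le C\eps\le1/(4\Gamma)$. Therefore
\begin{equation}\label{eq:small}
\norm h_1\le2\sqrt H,\qquad \norm{h^\top f}_1\le2\sqrt H\,\norm f_2 .
\end{equation}
Take $h=\bar s-\Psi-t$. Since $t\,\E f=0$, \eqref{eq:gamma} gives
\begin{equation}\label{eq:inj}
\norm{\bar s^\top f}_1\ge\frac{\norm f_2}{2\Gamma}\qquad(f\in\cF).
\end{equation}

\emph{The mixed component is of second order.} We have
$\bar s^\top f=\ip{\E[f\bar u]}{\bar v}$. By \eqref{eq:inj}, the map
$f\mapsto\E[f\bar u]$ from $\cF$ to $\R^d$ is injective, and so it is
onto. For each $z$ choose $f_z\in\cF$ with $\E[f_z\bar u]=u'(z)$. Then
\[
s_1(z,\cdot)=\bar s^\top f_z,\qquad s_{12}(z,\cdot)=s_2^\top f_z .
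\]
By \eqref{eq:small} and \eqref{eq:inj},
$\norm{s_{12}(z,\cdot)}_1\le4\Gamma\sqrt H\,\norm{s_1(z,\cdot)}_1$.
Averaging over $z$ gives $\norm{s_{12}}_1\le8\Gamma H$. Now
\eqref{eq:growth} reads $0\ge(c-8C\eps\Gamma)H$, so $H=0$ if $c_0$ is
small enough.

Thus $s=\Psi+t$. Since $\Psi$ has rank $d$, it is attainable and is a
minimizer. Since $\bar u$ and $\bar v$ span $\R^d$ by \eqref{eq:inj},
$s_1=s_2=0$ gives $u'=v'=0$.
\end{proof}

\subsection{Lemma~\ref{lem:compress} and Theorem~\ref{thm:exact}. Exact dimension}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
We have $\tilde r=\sum_lp_l\tilde F_lG_l$, where
$\tilde F_l=\E[F_l(Z)\mid u(Z)]$ is the likelihood ratio of $u(Z)$ in
state $l$. Hence $\rank(r-\tilde r)\le K$. Incompleteness means that the
$\tilde F_l$ are linearly dependent, so $\rank\tilde r<\rank r\le K$. All
row and column means of $\tilde r$ equal $1$, so
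$\rank(\tilde r-1)=\rank\tilde r-1\le K-2$.

The positive kernel $\tilde r$ is the ratio of a joint law with the
original marginals, and $(u(Z),W)$ has the same distribution under $r$
and $\tilde r$. Both $\ip uv$ and $\psi(\tilde r)$ are functions of
$(u(z),w)$, so their losses can be computed under $\tilde r$. The last
claim follows from (O).
\end{proof}

\emph{Affine bases.} Let $m\ge1$. Let $V$ equal $0$ with probability
$1/2$ and each of $1,\dots,m$ with probability $1/(2m)$. Choose
$\phi(V)\in\R^m$ with mean zero and identity covariance. Take finitely
supported marginal laws for $z$ and $w$, with mean zero and nonsingular
covariance, in the ball of radius $\delta_m$ in $\R^m$. Set
\[
F_l(z)=1+\ip{\phi(l)}z,\qquad G_l(w)=1+\ip{\phi(l)}w .
\]
If $\delta_m\le1/2$ is small enough in terms of $m$, these are positive
likelihood ratios. The resulting ratio $r_0=1+\ip zw$ has rank $m+1$, so
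this is a base with $m+1$ states. For $m=0$ we use the base in which $V$,
$z$ and $w$ are constant.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} Let $d>R_\psi(K-2)$, and suppose that $u(Z)$ is
incomplete. The case of $v(W)$ is symmetric. By Lemma~\ref{lem:compress},
$\tilde r=1+\ip{f(z)}{g(w)}$ with $f$ and $g$ taking values in
$\R^{K-2}$. Since $R_\psi(K-2)$ is finite, either $K=2$ or $\psi$ is a
polynomial. In both cases
\[
\psi(\tilde r)=\sum_\alpha\frac{\psi^{(|\alpha|)}(1)}{\alpha!}f(z)^\alpha g(w)^\alpha
\]
has rank at most $R_\psi(K-2)\le d-1$. The kernels $\tilde r$ and $r$
have different ranks, so they are not proportional. By (O) and convexity,
the gradient of $J$ at $\psi(\tilde r)$ has a nonzero entry. A small
change of that entry gives a score of rank at most $d$ whose loss is less
than $J(\psi(\tilde r))\le J(\ip uv)$. So $(u,v)$ is not a minimizer.

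\emph{Lower bound for pairwise losses.} Let $m=K-2$ and
$d\le R_\psi(m)$. The kernel $\psi(1+\ip zw)$ on the ball of radius
$\delta_m$ has a finite submatrix of rank at least $d$. Otherwise its
sections, as functions of $z$, would span a space of dimension less than
$d$. This space is closed under pointwise limits, so it would contain all
the $w$-derivatives at $0$. These are the functions
$\psi^{(|\alpha|)}(1)z^\alpha$, of which $R_\psi(m)$ are linearly
independent, a contradiction.

Enlarge the row and column sets of this submatrix until they are
symmetric about $0$ and span $\R^m$. Their uniform laws define an affine
base with $K-1$ states and $\rank\psi(r_0)\ge d$. Apply
Lemma~\ref{lem:soft}.

\emph{Lower bound for InfoNCE.} Here $D(2)=1$, so it is enough to give a
three-state example for each $d\ge1$. Take $m=1$ and $d+1$ distinct,
nonzero, small numbers $x_i$ with sum zero. Let $z$ be uniform on the
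$x_i$, and $w$ uniform on the $-x_i$. Then $\log r_0=-Q$, where
\[
Q_{ij}=\sum_{k\ge1}\frac{x_i^kx_j^k}{k}.
\]
The Vandermonde determinant shows that $Q$ is positive definite. With
$t_0=(\mathbf 1^\top Q^{-1}\mathbf 1)^{-1}$, the matrix
$\Psi=-Q+t_0\mathbf 1\mathbf 1^\top$ has rank exactly $d$. Let $\cF$ be
the $d$-dimensional space of mean-zero functions of $z$. On $\cF$ we have
$\Psi^\top f=-Q^\top f$, and this map is injective. So \eqref{eq:gamma}
holds for some $\Gamma$, and Lemma~\ref{lem:hard} applies.
\end{proof}

\subsection{Theorem~\ref{thm:few}. Sharp order for fixed $K$}

\begin{proof}
Let $m=K-2$. Constants depend on $m$ and the loss.

\emph{Lower bound.} Let $n\ge2$ be even, $a=\delta_m/\sqrt m$, and
$x_i=a(2i-1-n)/n$ for $1\le i\le n$. These nodes have spacing $2a/n$ and
satisfy $a/n\le|x_i|\le a$. Take the affine base in which $z$ and $w$ are
uniform on $\{x_1,\dots,x_n\}^m$, a set of $N=n^m$ points. Its canonical
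correlations all equal the variance of the nodes, which is at least
$a^2/4$.

After relabeling $w$ as $-w$, we have $\log r_0=-Q$ with
\[
Q(z,w)=\sum_{\alpha\ne0}\frac1{|\alpha|}\cdot\frac{|\alpha|!}{\alpha!}\,z^\alpha w^\alpha .
\]
Every term is positive semidefinite. Keeping only
$\alpha\in\{1,\dots,n\}^m$ gives
\[
Q\succeq\frac1{mn}(TT^\top)^{\otimes m},\qquad T=(x_i^k)_{1\le i,k\le n}.
\]
Column $i$ of $T^{-1}$ lists the coefficients of the polynomial
$(x/x_i)\prod_{l\ne i}(x-x_l)/(x_i-x_l)$. Their absolute values sum to at
most
\[
\frac na\cdot\frac{2^{n-1}(n/2a)^{n-1}}{(i-1)!\,(n-i)!}
\le\frac{(n/a)^n2^{n-1}}{(n-1)!}\le n(2e/a)^n .
\]
Hence $\lambda_{\min}(Q)\ge e^{-Cn}$. Under the uniform laws,
\[
\norm f_\infty\le N^{1/2}\norm f_2,\qquad
\norm{Q^\top f}_1\ge N^{-3/2}\lambda_{\min}(Q)\norm f_2 .
\]
For a pairwise loss, take $\Psi=-Q$, $d=N$, and all functions as $\cF$.
For InfoNCE, add the constant $t_0$ as in Appendix~\ref{app:exact}, and
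take $d=N-1$ and the mean-zero functions. In both cases \eqref{eq:gamma}
holds with $\Gamma=e^{Cn}$.

Lemma~\ref{lem:hard} with $\eps=c_0/\Gamma$ gives a $K$-state model with
blind minimizers, whose canonical correlations are all at least
$e^{-C_1n}$. So $D(K,\sigma)\ge n^m$ whenever $\sigma\le e^{-C_1n}$. Take
the largest such even $n\ge2$. If there is none, $\log(1/\sigma)$ is
bounded and $D(K,\sigma)\ge1$ suffices.

\emph{Upper bound.} Take a model in $\cM(K,\sigma)$ and suppose that
$u(Z)$ is incomplete. Let $\tilde r\in[1/3,2]$ be as in
Lemma~\ref{lem:compress}, and put $\Delta=(r-\tilde r)/\tilde r$. Since
$\rank\tilde r<\rank r$, the Eckart--Young theorem gives
$\norm{r-\tilde r}_2\ge\sigma$. So $\norm\Delta_2\ge\sigma/2$, and also
$|\Delta|\le5$.

The derivative of $J$ at $\log\tilde r$ in the direction $\Delta$ is at
most $-c\norm\Delta_2^2$. For a pairwise loss this is because it equals
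$\E[\tilde r\Delta^2\ell_+'(\log\tilde r)]$. For InfoNCE, use
\eqref{eq:nce} with $k=\tilde r$. By exchangeability, the derivative of
$J_\to$ is
\begin{align*}
\E\big[\tilde r[0]\Delta[0](\Delta_\pi-\Delta[0])\big]
&=-\E\Big[\frac{\sum_j\tilde r[j]}{B+1}\sum_i\pi_i(\Delta[i]-\Delta_\pi)^2\Big]\\
&\le-c\,\E(\Delta[0]-\Delta[1])^2=-2c\,\E\Var_W\Delta .
\end{align*}
Since $\E_W[\tilde r\Delta]=0$ and $1/3\le\tilde r\le2$,
\[
\Var_W\Delta\ge\tfrac12\min_b\E_W[\tilde r(\Delta-b)^2]
=\tfrac12\E_W[\tilde r\Delta^2]\ge\tfrac16\E_W\Delta^2 .
\]
The same argument applies to $J_\gets$.

For $0\le t\le1$, the second derivative of
$t\mapsto J(\log\tilde r+t\Delta)$ is at most $C\norm\Delta_2^2$. So for
a small constant $t>0$, Lemma~\ref{lem:compress} gives
\[
J(\log\tilde r+t\Delta)\le J(\log\tilde r)-c_2\sigma^2\le J(\ip uv)-c_2\sigma^2 .
\]
Let $P_1$ and $P_2$ be the Taylor polynomials of degree $n$ of $\log x$
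and $1/x$ at $7/6$. Their errors on $[1/3,2]$ are at most $C(5/7)^n$. On
uniformly bounded scores, $J$ is Lipschitz in the supremum norm. Hence
for some $n\le C\log(1/\sigma)$, the entrywise expression
\[
s^*=P_1(\tilde r)+t\,(r-\tilde r)\,P_2(\tilde r)
\]
satisfies $J(s^*)\le J(\ip uv)-c_2\sigma^2/2$.

Since $\rank(\tilde r-1)\le m$, counting monomials shows that
$P_1(\tilde r)$ and $P_2(\tilde r)$ have rank at most $(n+1)^m$. Rank is
submultiplicative under entrywise products, so
$\rank s^*\le(K+1)(n+1)^m$. At any dimension this large, a pair with an
incomplete head therefore exceeds the infimum by at least
$c_2\sigma^2/2$.
\end{proof}

\subsection{Theorem~\ref{thm:many}. Many states}

\begin{proof}[Proof of (a)]
Since $\psi$ is analytic and not a polynomial, there is an integer
$j>2\kappa$ with $\psi^{(j)}(1)\ne0$. For $\chi\in\{\pm1\}^j$, expand
\[
\psi\Big(1+\theta\sum_{i=1}^j\chi_i\Big)=\sum_{S\subseteq[j]}\gamma_S\prod_{i\in S}\chi_i .
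\]
Taylor's formula gives $\gamma_{[j]}=\psi^{(j)}(1)\theta^j+O(\theta^{j+1})$.
Fix $0<\theta\le1/(6j)$ with $\gamma_{[j]}\ne0$. Constants below depend
only on the loss, $j$ and $\theta$.

\emph{The base.} Let $q\ge2$ be even and $I=\{0,\dots,q-1\}$. The record
$z=(x_1,\dots,x_j)$ is uniform on $I^j$. The record $w=(w_1,\dots,w_j)$
consists of $j$ balanced functions $w_i:I\to\{\pm1\}$, meaning that
$\sum_xw_i(x)=0$. The states of $V$ are $0$ and the pairs $(i,x)$ with
$i\in[j]$ and $x\ne0$. Let
\[
P(V=(i,x)\mid z)=\frac{1\{x_i=x\}}{2j},
\]
and put the remaining mass, which is at least $1/2$, on $0$. Given $V$,
draw $w$ with the following density relative to the uniform law:
\[
G_0=1+\theta\sum_iw_i(0),\qquad
G_{(i,x)}=G_0+2j\theta\,\big(w_i(x)-w_i(0)\big).
\]
These functions have mean one and are at least $1-5j\theta>0$. Averaging
over $V$ given $z$ shows that $w$ is marginally uniform and that
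\[
r_0(z,w)=1+\theta\sum_{i=1}^jw_i(x_i).
\]
For a uniform balanced function, $\E[w_1(x)w_1(x')]=-1/(q-1)$ when
$x\ne x'$. So the map $f\mapsto\E_x[f(x)w_1(x)]$ annihilates constants.
On mean-zero functions it is $(q-1)^{-1/2}$ times an isometry into
mean-zero functions. Hence $r_0-1$ has $j(q-1)$ nonzero singular values,
all equal to $\theta(q-1)^{-1/2}$. The rank of $r_0$ equals the number of
states, so this is a base.

\emph{The rank of the optimal score.} Let $\cF_S$ be the span of the
products $\prod_{i\in S}f_i(x_i)$ of mean-zero functions. Let
$\mathcal S$ be the family of sets $S$ with $\gamma_S\ne0$, leaving out
the empty set for InfoNCE. Put
\[
\Psi=\sum_{S\in\mathcal S}\gamma_S\prod_{i\in S}w_i(x_i),\qquad
\cF=\bigoplus_{S\in\mathcal S}\cF_S .
\]
For $S\in\mathcal S$, the restriction of $\Psi^\top$ to $\cF_S$ is
$|\gamma_S|(q-1)^{-|S|/2}$ times an isometry. The images for different
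$S$ are orthogonal, and $\Psi^\top$ vanishes on the other $\cF_S$.
Therefore $d:=\rank\Psi=\dim\cF\ge(q-1)^j$, and for $f\in\cF$,
\begin{equation}\label{eq:ltwo}
\norm{\Psi^\top f}_2\ge c\,q^{-j/2}\norm f_2,\qquad
\norm f_\infty\le q^{j/2}\norm f_2 .
\end{equation}

\emph{From $L^2$ to $L^1$.} An affine function of $w_1$ can be written as
$b+h$, where $h=\sum_x\beta_xw_1(x)$ and $\sum_x\beta_x=0$. Then $\E h=0$
and $\E h^2=\frac q{q-1}\sum_x\beta_x^2$. Generate $w_1$ by choosing a
uniform perfect matching of $I$ and giving the two points of each pair
opposite random signs. Given the matching, $h$ is a sum of independent
signs with total variance at most $2\sum_x\beta_x^2$. So
$\E h^4\le12(\sum_x\beta_x^2)^2$. It follows that
$\norm h_4\le2\norm h_2$ and $\norm{b+h}_4\le3\norm{b+h}_2$.

The function $g=\Psi^\top f$ is affine in each $w_i$. Write
$w_{-1}=(w_2,\dots,w_j)$. Minkowski's integral inequality and induction
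on $j$ give
\[
\norm g_4\le3\,\big\lVert\norm g_{L^2(w_1)}\big\rVert_{L^4(w_{-1})}
\le3\,\big\lVert\norm g_{L^4(w_{-1})}\big\rVert_{L^2(w_1)}
\le3^j\norm g_2 .
\]
H\"older's inequality gives $\norm g_2^3\le\norm g_1\norm g_4^2$, so
$\norm g_1\ge9^{-j}\norm g_2$. With \eqref{eq:ltwo}, this proves
\eqref{eq:gamma} for $\Gamma=Cq^{j/2}$.

\emph{Choice of $q$.} Apply Lemma~\ref{lem:hard} with $\eps=c_0/\Gamma$.
The split model has $j(q-1)+2$ states and blind minimizers at dimension
$d$. Its canonical correlations are at least $c_1q^{-j/2}$ for some
$c_1\in(0,1]$. Take the largest even $q\ge2$ with
$c_1q^{-j/2}\ge\sigma$. Then $q\le\sigma^{-2/j}\le K^{2\kappa/j}$. Since
$2\kappa<j$, the number of states is at most $K$ once $K$ exceeds a
constant. Moreover,
\[
d\ge(q-1)^j\ge4^{-j}(q+2)^j\ge4^{-j}c_1^2\,\sigma^{-2}.
\]
If no such $q$ exists, or if $K$ is below that constant, then $\sigma$ is
bounded below and $D(K,\sigma)\ge1$ suffices.
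\end{proof}

\begin{proof}[Proof of (b)]
Let $s=\ip uv$ be a $d$-dimensional minimizer in a model of
$\cM(K,\sigma)$. Strong convexity and $J(s)\le J(0)$ give
$\norm s_2\le(2/\mu)\norm{r-\ell_-'(0)}_2\le C$.

Suppose that $\E[g(L)\mid u(Z)]=0$ for some $g\ne0$. The function
$f=\E[g(L)\mid Z]$ is nonzero because $Z$ is complete. Scale it to have
norm one. It has mean zero and lies in the span of the $F_l$, which is
the column space of $r$. So $\norm{r^\top f}_2\ge\sigma$. Let
$f'=r^\top f/\norm{r^\top f}_2$. Since $\E[f\mid u(Z)]=0$, the derivative
of $J$ at $s$ in the direction $f\otimes f'$ is
\[
\E\big[(\ell_-'(s)-r)\,f\otimes f'\big]=-\norm{r^\top f}_2\le-\sigma .
\]
Let $\lambda\,e\otimes e'$ be the $d$th term of a singular value
decomposition of $s$, with $\lambda=0$ if $\rank s<d$. Rescaling this
term keeps the rank at most $d$, so the derivative of $J$ along it is
zero. If $\lambda>0$, then $e$ is a function of $u(Z)$ and hence is
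orthogonal to $f$. The score
\[
s^*=s-\lambda\,e\otimes e'+\frac\sigma M\,f\otimes f'
\]
has rank at most $d$. Therefore
\[
0\le J(s^*)-J(s)\le-\frac{\sigma^2}M+\frac M2\Big(\lambda^2+\frac{\sigma^2}{M^2}\Big),
\]
which gives $\lambda\ge\sigma/M$. Since $d\lambda^2\le\norm s_2^2\le C$,
we obtain $d\le C\sigma^{-2}$. The same argument applies if $v(W)$ is
incomplete.
\end{proof}

\end{document}
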